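# LIMITS OF STRUCTURAL CONDITIONS FOR INDUCTIVE INFERENCE

Claude

*Autonomous unpublished manuscript*

### Abstract

We call a condition on classes of languages structural if it is independent of indexing and is preserved when words are renamed. Finite thickness is an example. This paper shows that no structural condition of recursive Borel rank characterizes inferability from positive data, or from negative data. For every recursive ordinal $\alpha$, two indexed families of regular languages satisfy the same structural conditions of rank at most $\alpha$, although every recursive copy of the first is inferable from positive data and no recursive copy of the second is. Inferability of all recursive copies is $\Pi^1_1$-complete. We also find the weakest sufficient structural condition in two restricted senses: among those that admit all finite classes and yield inference machines uniformly, and among those that remain sufficient relative to every oracle.

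## 1. Preliminaries

We first recall the setting of Gold [8] and Angluin [1]. Words over a finite nonempty alphabet $\Sigma$ are identified with natural numbers when convenient. The sets $W_0,W_1,\dots$ form a standard list of the recursively enumerable (r.e.) sets.

DEFINITION 1. An *indexed family* is a sequence $\mathcal L=L_0,L_1,\dots$ of subsets of $\Sigma^*$ for which the relation $x\in L_i$ is decidable. We also write $\mathcal L$ for the class of its members, and $\mathcal L^c$ for the family of their complements.

DEFINITION 2. $\mathcal L$ is *inferable from positive data* if some effective machine, on every infinite sequence whose range is a member $L$, produces outputs converging to an index of $L$. It is *inferable from negative data* if $\mathcal L^c$ is inferable from positive data.

DEFINITION 3. A *tell-tale* of $L$ in $\mathcal L$ is a finite set $T\subseteq L$ such that no member $L'$ satisfies $T\subseteq L'\subsetneq L$.

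**THEOREM 1.** [1] *An indexed family is inferable from positive data if and only if some effective procedure, given $i$, enumerates a tell-tale $T_i$ of $L_i$.*

The machine is obtained effectively from the procedure and the indexing, and the theorem holds relative to any oracle. We allow the empty language, for which nothing is required of a machine. This does not affect the theorem, since a procedure can wait for a first word of $L_i$ and put it into $T_i$.

The mere existence of tell-tales is not sufficient [1], although it does characterize the weaker, behaviorally correct, kind of inference [4]. In applications one usually checks a stronger combinatorial condition. The first was *finite thickness* [1]: each word belongs to finitely many members. Shinohara [14] stressed that this condition does not depend on the indexing. He proved that, for nonempty languages, it also gives inferability from negative data. Weaker conditions for positive data followed: finite elasticity [17, 11], characteristic sets, and M-finite thickness together with tell-tales; see [10, 13]. All of them mention only which words belong to which languages. We formalize this feature as follows.

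DEFINITION 4. Two classes are *isomorphic* if a permutation of $\Sigma^*$, not necessarily computable, carries one onto the other. A *recursive copy* of $\mathcal L$, or simply a *copy*, is an indexed family isomorphic to $\mathcal L$. A condition on countable classes is *structural* if isomorphisms preserve it. It is *sufficient* if every indexed family satisfying it is inferable from positive data.

Our subject is how far this series of conditions can be continued. On indexed families, the weakest sufficient structural condition is "every copy is inferable", so the question is whether that property has a combinatorial description. Sections 2 and 3 give exact answers when more is demanded of a sufficient condition. Section 4 states the main theorem, which concerns the unrestricted question, and Section 5 contains its construction.

We use three standard facts from [12]. The first is the recursion theorem. The second is that $\{k: W_k\text{ is infinite}\}$ is not r.e. in the halting problem. The third is that, for a suitable uniformly recursive sequence of infinite trees $\Gamma\subseteq\omega^{<\omega}$, well-foundedness is $\Pi^1_1$-complete and hence not hyperarithmetical.

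## 2. Conditions Which Yield Machines Uniformly

DEFINITION 5. A condition is *uniformly sufficient* if a single machine, given a program for any indexed family satisfying it, infers that family from positive data. It is *additive* if it is preserved under countable sums. A sum is formed by partitioning $\Sigma^*$ into infinitely many infinite sets, moving one class onto each set by a bijection, and taking the union of these classes.

We say that $\mathcal L$ satisfies *Condition S* if each member $L$ has a finite set $D$ of words such that, for all $L'\in\mathcal L$,
$$L'\cap D=L\cap D\ \Longrightarrow\ L\subseteq L'.$$

The conditions listed in Section 1 as sufficient all imply Condition S. A characteristic set is the case $D\subseteq L$, and finite thickness and finite elasticity provide characteristic sets [10]. Under M-finite thickness, a nonempty tell-tale $T$ of $L$ is contained in finitely many minimal members, among them $L$, and every member containing $T$ includes one of these. We obtain $D$ by adding to $T$ a word of $K-L$ for each other minimal member $K$.

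Uniform inference and sufficient conditions for it were studied by Kapur and Bilardi [9]. We claim no novelty for the sufficiency of Condition S. It is essentially the argument of [14, Theorem 4], with finitely many words of the opposite sign in place of one. The point of the next theorem is the converse, whose proof develops Angluin's counterexample [1].

**THEOREM 2.** *Condition S holds for all finite classes, is additive, and is uniformly sufficient. Conversely, let $C$ be a structural condition that holds for all finite classes. If $C$ is uniformly sufficient, or is sufficient and additive, then every indexed family satisfying $C$ satisfies Condition S.*

**PROOF.** The assertion about finite classes is clear. For additivity, add a word of $L$ to $D$ when $L$ is nonempty. For uniform sufficiency, enumerate
$$T_i=\{x\in L_i : x\text{ is the least word on which }L_i\text{ and }L_j\text{ differ, for some }j\}.$$
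No member properly included in $L_i$ contains $T_i$. If $D$ witnesses Condition S for $L_i$, no element of $T_i$ exceeds all elements of $D$. Thus $T_i$ is a tell-tale.

For the converse, suppose that an indexed family $\mathcal L$ satisfies $C$ and that Condition S fails at $L$. Then $L$ is infinite. Given $e$, we build a list $u_0,u_1,\dots$ of distinct words and a list $K_0=L,K_1,\dots$ of members, given by their indices. Round $r=0,1,\dots$ has three steps.

- a) Append $L_r$ to the second list, and append the word $r$ to the first unless it is already there. Let $D$ be the set of listed words, and put $d=|D|$.
- b) Find a member $K$ and a word $x$ with $K\cap D=L\cap D$ and $x\in L-K$. Append both.
- c) Enumerate $W_e$ until a number at least $d$ appears. After each step of this enumeration, append a new word of $L$ to the first list and append $L$ to the second.

The search in b) succeeds by the choice of $L$. Both lists are infinite, so
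$$M^e_i=\{j: u_j\in K_i\}$$
defines an indexed family $\mathcal M^e$, uniformly in $e$.

If all rounds end, then $\mathcal M^e$ is a copy of $\mathcal L$ and $W_e$ is infinite. If some round does not end, then $\mathcal M^e$ has finitely many members and $W_e\subseteq\{0,\dots,d-1\}$. In that case the member corresponding to $K$ is a proper subset of $M^e_0$ and agrees with it below $d$. In both cases $\mathcal M^e$ satisfies $C$, and $W_e$ is not a tell-tale of $M^e_0$.

Form the sum whose members are the sets $\{e\}\times M^e_i$. It is inferable from positive data under either hypothesis on $C$. In the uniform case, the first datum reveals $e$, and we then run the machine for $\mathcal M^e$. By Theorem 1 there is a computable $g$ such that $W_{g(e)}$ is a tell-tale of $M^e_0$ in $\mathcal M^e$ for all $e$. The recursion theorem gives $e$ with $W_{g(e)}=W_e$, a contradiction. $\square$

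Call a class *discrete* if each member is the only one that agrees with it on some finite set. A class of nonempty languages with finite thickness is discrete. The following corollary shows exactly how far Shinohara's theorem extends uniformly.

**COROLLARY 3.** *Discreteness is uniformly sufficient both for positive data and for negative data. On indexed families, it is implied by every structural condition that has these two properties and holds for all finite classes.*

**PROOF.** A class is discrete exactly when it and its class of complements both satisfy Condition S. Apply Theorem 2 to both. $\square$

The hypothesis on finite classes is needed in Theorem 2. The condition that no member properly includes another is uniformly sufficient, since empty tell-tales will do. It holds for the class consisting of the set $V$ of even numbers and the sets $(V-\{2j\})\cup\{2j+1\}$, but Condition S fails at $V$.

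## 3. Conditions Which Are Sufficient Relative to Oracles

We now give up uniformity and require only that sufficiency survive relativization.

DEFINITION 6. An *arrangement* of a nonempty countable class is a list $w_0,w_1,\dots$ of all words, without repetition, together with a list $K_0,K_1,\dots$ of all members. Its *table* is the infinite binary matrix whose $i$th row is the language $\{x:w_x\in K_i\}$. A *frame of shape $(a,b)$* consists of the first $a$ words and the first $b$ languages of an arrangement. Its table is the corresponding finite matrix.

The computable tables of a class are exactly its copies. The arrangements form a $G_\delta$ subset of a countable product of countable discrete spaces, so the Baire category theorem applies. The nonempty sets $[p]$ of arrangements extending a frame $p$ form a base.

Fix a frame $p_0$ of shape $(a_0,b_0)$. In an extension of $p_0$ with more than $b_0$ languages, we call $K_{b_0}$ the *principal language*.

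DEFINITION 7. A *test* is a triple $(a,b,E)$, where $a\ge a_0$, $b>b_0$, and $E$ is a set of finite tables. A frame *passes* it if the frame extends $p_0$, has shape $(a,b)$, and has no extension whose table is in $E$. The test is *sound* if, in every frame passing it, the listed words that belong to the principal language form a tell-tale of that language.

A class satisfies *Condition R* if there are a frame $p_0$ and a uniformly r.e. sequence of sound tests such that every member is the principal language of a frame passing one of them. This condition is structural. It says that tell-tales can be certified by the absence of finite patterns. The next proof uses the method of generic copies from [3, 6].

**THEOREM 4.** *A nonempty countable class satisfies Condition R if and only if each of its tables $f$ is inferable from positive data by a machine with oracle $f$.*

**PROOF.** Assume Condition R, and fix rows and columns of $f$ that name $p_0$. Given $i$, list all pairs consisting of a test and a frame of its shape, named by rows and columns of $f$, that extends the names of $p_0$ and has principal row $i$. Failure of a frame to pass a test is r.e. in $f$.

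Go through the list. For the current pair, put into $T_i$ those words of the frame that belong to row $i$, and move on only when the frame is seen to fail. We eventually stay at a frame that passes. Hence $T_i$ is a finite subset of row $i$ containing a tell-tale, and Theorem 1 applies.

Conversely, let $\Omega_e$ be the set of arrangements on whose tables the $e$th oracle procedure enumerates tell-tales for all rows. These sets are Borel, and by Theorem 1 they cover the space. Hence some $\Omega_e$ is comeager in some $[p_0]$. Let $E_a$ consist of the finite tables on which this procedure, with input $b_0$ and with all queries inside the table, outputs a number at least $a$. Take all the tests $(a,b,E_a)$.

Suppose that $q$ passes $(a,b,E_a)$, and choose an arrangement in $[q]\cap\Omega_e$. The tell-tale enumerated for row $b_0$ lies below $a$. Thus the test is sound.

Suppose that a member $L$ is principal in no frame passing a test. Let $p$ be $p_0$ with $L$ appended. For each $a$, the arrangements producing an output at least $a$ form a dense open subset of $[p]$. Some arrangement in $\Omega_e$ therefore produces an infinite set, a contradiction. $\square$

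The same proof works with an additional oracle. As the class is countable, we may therefore delete the words "uniformly r.e." from Condition R. The resulting purely combinatorial condition holds exactly when one fixed additional oracle makes every table $f$ inferable with oracle $f$.

## 4. Conditions Without Restriction

The remaining question is whether any combinatorial condition describes inferability itself. We might be content with a condition that is correct only for the families whose copies are all inferable or all non-inferable. The main theorem rules this out at every recursive level of the Borel hierarchy.

DEFINITION 8. A structural condition has *rank at most $\alpha$* if the infinite binary matrices whose class of rows satisfies it form a $\mathbf\Sigma^0_\alpha$ set in the Borel hierarchy.

Every structural condition written with finitely many quantifiers over words, members, finite sets and numbers has finite rank. This remains true if it mentions noncomputable sets or functions of numbers.

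**THEOREM 5.** *For every recursive ordinal $\alpha\ge1$ there are indexed families $\mathcal A$ and $\mathcal B$ of regular languages such that*

1. *every copy of $\mathcal A$ is inferable from positive data,*
2. *no copy of $\mathcal B$ is inferable from positive data,*
3. *every copy of either family is inferable from negative data, and*
4. *$\mathcal A$ and $\mathcal B$ satisfy the same structural conditions of rank at most $\alpha$.*

Taking complements exchanges the roles of positive and negative data. We derive the theorem from the following one, which is proved in Section 5.

**THEOREM 6.** *From a program for an infinite recursive tree $\Gamma\subseteq\omega^{<\omega}$ one can compute programs for indexed families $\mathcal A_\Gamma$ and $\mathcal B_\Gamma$ of regular languages such that*

1. *$\mathcal A_\Gamma$ is inferable from positive data and $\mathcal B_\Gamma$ is not,*
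2. *if $\Gamma$ is well-founded, then every copy of $\mathcal A_\Gamma$ is inferable from positive data and no copy of $\mathcal B_\Gamma$ is,*
3. *if $\Gamma$ has an infinite path, then $\mathcal A_\Gamma$ and $\mathcal B_\Gamma$ are isomorphic, and*
4. *every copy of either family is inferable from negative data.*

**PROOF OF THEOREM 5.** We use the usual back-and-forth relations [2] and Vaught's category argument [16]. For frames $p,q$ of two classes, write $p\equiv_0q$ if they have the same shape and table. For $\alpha>0$, write $p\equiv_\alpha q$ if they have the same shape and, for every $\beta<\alpha$, each extension of either frame is $\equiv_\beta$ to an extension of the other.

Identify a set of tables with the set of arrangements having those tables. We claim that, if $p\equiv_\alpha q$, then a $\mathbf\Sigma^0_\alpha$ set $B$ is nonmeager in $[p]$ exactly when it is nonmeager in $[q]$.

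For $\alpha=1$, the set $B$ is nonmeager in $[p]$ exactly when the table of some extension of $p$ guarantees membership in $B$. This transfers to $q$. For $\alpha>1$, write $B$ as the union of the complements of sets $B_j\in\mathbf\Sigma^0_{\beta_j}$, where $1\le\beta_j<\alpha$. By the Baire property, $B$ is nonmeager in $[p]$ exactly when some $B_j$ is meager in $[p']$ for some extension $p'$ of $p$. This transfers by induction, and the claim follows.

A structural condition holds for all tables of a class or for none. Hence two classes whose empty frames are $\equiv_\alpha$ satisfy the same structural conditions of rank at most $\alpha$.

Now let $\Gamma$ range over the sequence of trees from Section 1. Consider those $\Gamma$ for which the empty frames of $\mathcal A_\Gamma$ and $\mathcal B_\Gamma$ are $\equiv_\alpha$. This set is hyperarithmetical, because it is defined by iterating number quantifiers along a recursive ordinal. By part 3 of Theorem 6 it contains all the ill-founded trees. These do not form a hyperarithmetical set, so it also contains a well-founded tree. The families for that tree have the required properties. $\square$

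For a given indexed family, inferability is an arithmetical property; see Beros [5] for exact levels in the case of r.e. families. Its two structural versions are much more complex.

**COROLLARY 7.** *The set of programs for indexed families all of whose copies are inferable from positive data is $\Pi^1_1$-complete. With "some copy" in place of "all copies" the set is $\Sigma^1_1$-complete. The same holds for negative data, and for inferability both from positive data and from negative data.*

**PROOF.** Isomorphism of indexed families is $\Sigma^1_1$ and inferability is arithmetical, which gives the upper bounds. By Theorem 6, all copies of $\mathcal A_\Gamma$ are inferable from positive data exactly when $\Gamma$ is well-founded. Some copy of $\mathcal B_\Gamma$ is so inferable exactly when $\Gamma$ is ill-founded. The last assertion follows by complementation and by part 4 of that theorem. $\square$

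For indexed families we thus have
$$\text{Condition S}\ \Longrightarrow\ \text{Condition R}\ \Longrightarrow\ \text{every copy is inferable from positive data}.$$
The first implication holds because the sufficiency proof in Theorem 2 relativizes. It is strict by the example ending Section 2. The second is strict by Theorem 5, because Condition R has finite rank. These results concern structural conditions only. They do not limit criteria that use the spelling of words or an algorithm for inclusion.

## 5. Construction of the Two Families

In this section we prove Theorem 6. The parity relation on a tree, and the device of adding labels while waiting for copies to follow, are adapted from work on computable categoricity by Downey, Kach, Lempp, Lewis-Pye, Montalbán and Turetsky [7], and by Turetsky [15]. What we add is the arrangement of blank words and infinite languages that makes inferability depend on them.

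List $\Gamma$ effectively and without repetition as $\sigma_0,\sigma_1,\dots$, where $\sigma_0$ is the root. We omit the subscript $\Gamma$ from the families.

A *component* is a triple $n=(k,F,c)$ with $k,c\in\omega$ and $F\subseteq\{0,\dots,k-1\}$. We number the components effectively, call $k$ the *level* of $n$, and write $F_n=F$.

We shall define uniformly recursive sets of positive integers, called the *growth stages* of the components. Let $h(n)\le\infty$ be the number of growth stages of $n$. We call $n$ *finite* or *infinite* according to $h(n)$. Let $\lambda(n)$ be its last growth stage, with $\lambda(n)=0$ if there is none and $\lambda(n)=\infty$ if $n$ is infinite. We first describe the families in terms of these data.

**The words.** There are four kinds:

- two *markers* $*$ and $\#$;
- *numerals* $\ell_0,\ell_1,\dots$;
- *node words* $(n,\sigma,H)$, where $\sigma\in\Gamma$ and $H$ is a finite set of children of $\sigma$ in $\Gamma$;
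- *side words* $z(n,b,m)$, where $b\in\{0,1\}$ and $m\in\omega$.

Let $Z_n$ be the set of side words of $n$. Those with a given $b$ form *side $b$* of $n$. We code $Z_n$ effectively and bijectively by the words whose length is an odd multiple of $2^{n+1}$, and code the other three kinds by the remaining words. Then each $Z_n$ is regular.

**The languages.** We use unary relation symbols $\mathrm{Lab}_{n,i,j}$ for $i\le j$, $\mathrm{In}_n$ and $\mathrm{Mark}$, and binary symbols $\mathrm{Edge}$ and $\mathrm{Side}$. Number these symbols effectively. If $\rho$ has number $r$, the *fact* $\rho(x)$ is the language $\{*,\ell_r,x\}$, and the fact $\rho(x,y)$ is the language $\{*,\ell_r,x,y\}$. Both families contain the following languages.

- a) $\{\#,\ell_r,\ell_{r+1}\}$ for every $r$.
- b) $\mathrm{Edge}((n,\sigma,H),(n,\tau,H'))$ whenever $\tau$ is a child of $\sigma$, and $\tau\in H$ holds if and only if $|H'|$ is odd.
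- c) $\mathrm{Side}((n,\sigma_0,H),z(n,b,m))$ whenever $|H|\equiv b\pmod 2$.
- d) $\mathrm{In}_n(z)$ for every $z\in Z_n$.
- e) $\mathrm{Lab}_{n,i,j}((n,\sigma_i,H))$, for $i\le j$, whenever $j+2\le h(n)$, and also whenever $H=\emptyset$ and $j\le h(n)$.
- f) $G_n=Z_n\cup\{\ell_{2n}\}$.
- g) $(G_n-\{z\})\cup\{\ell_{2t+1}\}$ for every $z\in Z_n$ and every growth stage $t$ of $n$.

The families differ in their *blank* words, which are as follows.

| | side 0 of $n$ | side 1 of $n$ |
|---|---|---|
| $\mathcal A$ | $z(n,0,0)$ | $z(n,1,\lambda(n))$ |
| $\mathcal B$ | $z(n,0,\lambda(n))$ | $z(n,1,0)$ |

An entry with $\lambda(n)=\infty$ means that the side has no blank word. Each family also contains the following languages, formed with its own blank words.

- h) $\mathrm{Mark}(z)$ for every side word $z$ that is not blank.
- i) $G_n-\{y\}$, where $n$ is finite and $y$ is the blank word on side 0 of $n$.

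All these languages are regular. Let us check that they can be indexed. The relation $m\ne\lambda(n)$ is r.e., since it says that either $m>0$ is not a growth stage of $n$, or $n$ has a growth stage after $m$. So the finite languages can be listed effectively by their elements. Types f) and g) present no difficulty.

For type i), let $t$ be $0$ or a growth stage of $n$. Put $y=z(n,0,0)$ for $\mathcal A$ and $y=z(n,0,t)$ for $\mathcal B$. List the language consisting of $G_n-\{y\}$ together with $\ell_{2t'+1}$, where $t'$ is the next growth stage of $n$ after $t$, if there is one. Membership is uniformly decidable. The language has type i) when $t=\lambda(n)$, and type g) otherwise.

The finite languages are exactly those containing a marker. None of them includes another, since the numeral of a fact determines its size. Inspection of the infinite languages now gives the following.

> **(I)** The only proper inclusions between members are those of a language $G_n-\{y\}$ of type i) in $G_n$ and in the languages $(G_n-\{y\})\cup\{\ell_{2t+1}\}$ of type g).

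**Candidates for copies.** A *candidate* consists of a program, possibly partial, for a membership relation, together with three words proposed as $*$, $\#$ and $\ell_0$. Number the candidates effectively.

A candidate determines its further numerals by search. Its $\ell_{r+1}$ is the first word found, other than its $\#,\ell_0,\dots,\ell_r$, that lies in one of its languages together with $\#$ and $\ell_r$. It *shows* a fact if its $*$, its numeral for the relation symbol, and the arguments are distinct and lie together in one of its languages.

Let $x^e_{n,i}$ be the first word found for which candidate $e$ shows $\mathrm{Lab}_{n,i,i}$. We say that $e$ *meets check $j$ on $n$* if

- for every $i\le j$, the word $x^e_{n,i}$ is defined and $e$ shows $\mathrm{Lab}_{n,i,j}(x^e_{n,i})$, and
- $e$ shows $\mathrm{Edge}(x^e_{n,i},x^e_{n,i'})$ whenever $i,i'\le j$ and $\sigma_{i'}$ is a child of $\sigma_i$.

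This relation is r.e. in $e,j,n$, and its definition does not refer to the growth stages.

**The growth stages.** Consider the following recursive procedure.

```
procedure Run(k, F)
begin
  n := the first unused component of the form (k, F, c)
  for j := 0, 1, 2, ... do
    begin
      for each e in F do
        begin
          search for a confirmation that e meets check j on n,
            alternating steps with a new call Run(k, F - {e})
          when the search succeeds, terminate that call
            and all its subcalls
        end
      let n grow
    end
end
```

For each $k$, execute one step of $\mathrm{Run}(k,\{0,\dots,k-1\})$ whenever a new element appears in $W_k$. Interleave this work in stages $1,2,\dots$, with at most one step at each stage. The growth stages of $n$ are those at which it is told to grow. They are uniformly recursive, and the construction is complete.

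A candidate is *faithful* if its program defines a copy of $\mathcal A$ or $\mathcal B$, under an isomorphism taking $*,\#,\ell_0$ to its three proposed words. Every copy has a faithful candidate. We name the words of such a candidate through a fixed isomorphism of this kind. Its numerals are then correct, and the facts it shows are exactly those of the family.

**LEMMA 8.** *Let $e\in F_n$ be faithful, and let $h(n)=j<\infty$. Then $x^e_{n,i}=(n,\sigma_i,\emptyset)$ for all $i\le j$, and $e$ meets check $j$ on $n$.*

**PROOF.** Let $i<j$. Since $n$ grew $j$ times, $e$ met check $j-1$. Thus $\mathrm{Lab}_{n,i,j-1}$ holds of $x^e_{n,i}$, and by e) it holds only of $(n,\sigma_i,\emptyset)$. Likewise $\mathrm{Lab}_{n,j,j}$ holds exactly of $(n,\sigma_j,\emptyset)$, which settles $i=j$. By b) and e), these words satisfy all the facts in check $j$. $\square$

**LEMMA 9.** *Level $k$ has exactly one infinite component if $W_k$ is infinite, and none otherwise. If $n$ is that component, then $F_n$ contains every faithful $e<k$.*

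**PROOF.** If $W_k$ is finite, only finitely many steps are executed at level $k$. For the other case we prove the following by induction on $|F|$. If a call $\mathrm{Run}(k,F)$ receives infinitely many steps, then exactly one component $n'$ used by it or its subcalls is infinite, and $F_{n'}$ contains all faithful elements of $F$.

If all searches of the call succeed, its own component is infinite and every subcall is terminated. This includes the case $F=\emptyset$. Otherwise the search for some $e$ and $j$ never ends. The component of the call then grows exactly $j$ times, so $e$ is not faithful by Lemma 8. All earlier subcalls have been terminated, and the current call $\mathrm{Run}(k,F-\{e\})$ receives infinitely many steps. The induction hypothesis applies to it. $\square$

**LEMMA 10.** *If $\Gamma$ is well-founded, every faithful candidate $e$ has the following property.*

> **(II)** *In the copy defined by $e$, side 0 of $n$ can be enumerated, uniformly for the components $n$ with $e\in F_n$.*

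**PROOF.** By c), it suffices to show that $x^e_{n,0}=(n,\sigma_0,\emptyset)$. For finite $n$ this is Lemma 8. If $n$ is infinite, then $e$ meets all checks on $n$. Hence $x^e_{n,i}=(n,\sigma_i,H_i)$ for some sets $H_i$, and $\mathrm{Edge}$ holds between these words for every parent and child. If $\sigma_{i'}\in H_i$, then $|H_{i'}|$ is odd by b), so $H_{i'}$ is nonempty. A nonempty $H_0$ would therefore give an infinite path. $\square$

**PROOF OF THEOREM 6.** *Part 3.* We define a permutation that fixes the markers and the numerals.

For a finite component $n$, exchange $z(n,b,0)$ and $z(n,b,\lambda(n))$ for both values of $b$, and fix its other words. This preserves a)–g) and takes the blank words of $\mathcal A$ to those of $\mathcal B$, side by side.

For an infinite component $n$, use a fixed infinite path of $\Gamma$. If $\sigma$ is on the path and $\tau$ is its successor there, send $(n,\sigma,H)$ to $(n,\sigma,H\mathbin{\triangle}\{\tau\})$. Fix the other node words, and send $z(n,b,m)$ to $z(n,1-b,m)$.

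In b), membership of $\tau$ in $H$ and the parity of $|H'|$ both change if $\tau$ is on the path, and neither changes otherwise. In c), both the parity and the side change. Since $h(n)=\infty$, the facts e) do not depend on $H$. Types d), f) and g) are symmetric in the side words. The only blank word $z(n,0,0)$ of $\mathcal A$ goes to the only blank word $z(n,1,0)$ of $\mathcal B$, and $n$ has no language of type i). Thus the permutation is an isomorphism.

In the remaining parts, $M_0,M_1,\dots$ is a copy with a faithful candidate $e$. We can decide whether $M_i$ contains a marker. If it does, it is incomparable with every other member, and we enumerate the empty set for it. Otherwise we can find its component $n$ by searching for $\ell_{2n}\in M_i$.

*Part 4.* By Theorem 1, it suffices to enumerate a finite set that is disjoint from $M_i$ and meets every member properly including $M_i$. Using d), search for a word of $Z_n-M_i$. If one is found, enumerate it. Then go through the growth stages $t$ of $n$ in increasing order and enumerate $\ell_{2t+1}$, stopping just before the first such numeral that belongs to $M_i$.

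For type f) nothing is enumerated. For type g) the process stops. For type i) there are finitely many growth stages, and we enumerate the missing side word and all their numerals. By (I), this is sufficient.

*Parts 1 and 2.* Property (II) holds for $\mathcal A$ and $\mathcal B$ themselves, whose sides are given explicitly. By Lemma 10 it holds for all their copies when $\Gamma$ is well-founded. So it is enough to treat a copy with property (II).

First let it be a copy of $\mathcal A$. We enumerate finite sets $Y_n$, uniformly in $n$, such that $Y_n$ contains the blank word on side 0 whenever $n$ is finite. Let $J$ be the set of infinite components of level at most $e$. It is finite by Lemma 9, so it may be built into the procedure. For $n\in J$, put $Y_n=\emptyset$. For other $n$ there are two cases.

- If $e\in F_n$, list side 0 by (II). Put the current word into $Y_n$, and move to the next only when the current word is shown to be marked. In $\mathcal A$, side 0 always has a blank word, so we eventually stay at it.
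- If $e\notin F_n$, then $n$ is finite by Lemma 9 and the choice of $J$. Thus $Z_n$ has exactly two blank words. List $Z_n$ without repetition, and at each step put into $Y_n$ the first two words not yet shown to be marked. This pair eventually consists of the two blank words.

For $M_i$ with component $n$, enumerate $Y_n\cap M_i$ together with the numerals in $M_i$, of which there are at most two. By (I), this is a tell-tale. Hence the copy is inferable from positive data.

Finally, let it be a copy of $\mathcal B$, and suppose that tell-tales $T_i$ can be enumerated. We claim that, for $k>e$, the set $W_k$ is infinite if and only if there are a component $n$ of level $k$ and an index $i$ such that
$$e\in F_n,\qquad Z_n\subseteq M_i,\qquad\text{and every word of }T_i\text{ on side 0 of }n\text{ is marked.}$$

Note that $Z_n\subseteq M_i$ holds exactly when $M_i=G_n$. If $W_k$ is infinite, take the infinite component given by Lemma 9. In $\mathcal B$, all words on its side 0 are marked, so the displayed condition holds. If $W_k$ is finite, every component $n$ of level $k$ is finite. Because of i), every tell-tale of $G_n$ then contains the blank word on side 0, and the condition fails. This proves the claim.

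With the halting problem as an oracle, the displayed condition is decidable in $n$ and $i$. Indeed, the inclusion $Z_n\subseteq M_i$ is co-r.e., the finite r.e. set $T_i$ can be computed completely, and side 0 and the marked words are r.e. by (II) and h). Hence $\{k:W_k\text{ is infinite}\}$ is r.e. in the halting problem, a contradiction. By Theorem 1, the copy is not inferable from positive data. $\square$
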